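# Ergodic convergence to a single primal solution in dual subgradient schemes, for rational polyhedral data and almost every right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averages of the subproblem solutions in a dual subgradient scheme are known to approach the primal solution set. We ask whether they converge to a point when this set is not a singleton. The programs considered consist of a linear part, with a rational constraint matrix and a rational polytope, and a strictly convex part. The step lengths tend to zero, have a divergent sum, and have consecutive ratios tending to one, and ties in the subproblem are broken consistently. For almost every right-hand side we prove that the ergodic sequence converges, from every starting point, to one of finitely many optimal solutions. The limit is the same for all the usual averaging weights.

An exceptional set is unavoidable: for a linear program in four variables, harmonic step lengths and equal weights give a divergent ergodic sequence from every starting point. Under corresponding rationality and genericity assumptions, we also obtain the convergence of open-loop Frank–Wolfe iterates for composite objectives, and of route flows in traffic assignment.

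**Key words.** convex programming – Lagrangean relaxation – subgradient optimization – ergodic convergence – piecewise translations – Frank–Wolfe method – traffic equilibrium assignment

## 1. Introduction

A dual subgradient scheme solves a convex program through a sequence of Lagrangean subproblems, whose solutions typically jump between vertices forever. Larsson, Patriksson and Strömberg [14] proved that suitable averages of these solutions, the ergodic sequence, approach the primal solution set. If the solution is not unique, this leaves open whether the scheme computes a solution or keeps moving among the solutions.

The distinction matters in the application studied in [14]. Equilibrium arc flows in a road network are unique, but route flows generally are not, and perturbing the arc travel times does not remove the ambiguity. Route flows are nevertheless widely used in planning [4]. One would like them not to depend on when the computation is stopped.

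The optimality conditions cannot decide the question. At a kink of codimension $d$ in the dual function, they give $d+1$ linear equations for the frequencies with which the adjoining pieces are visited. When more than $d+1$ pieces meet, even the existence of these frequencies depends on the fine structure of the oscillations.

### 1.1. Limits of ergodic sequences

Earlier work bears on the question in four ways.

*Approach 1 (Convergence to the solution set).* The results of Shor [23], Larsson and Liu [13], and Sherali and Choi [22] concern linear programs. The convex case was treated in [14] and developed further by Anstreicher and Wolsey [2], Nedić and Ozdaglar [17], and Gustavsson et al. [12]. These analyses control infeasibility and objective value, which do not distinguish one optimal solution from another. □

*Approach 2 (Making the solution unique).* A strictly convex perturbation singles out one solution, as in Mangasarian [16]. In traffic assignment, entropy and proportionality conditions are used for this purpose [4]. Such devices change the subproblem or require further computation. Florian and Morosan [9] report that Frank–Wolfe type methods produce proportional flows without them. On the other hand, Bolte et al. [6] construct smooth convex problems on which the Frank–Wolfe iterates diverge. □

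*Approach 3 (Balancing the oscillations).* Bolte et al. [7] prove, for a wide class of functions, that subgradients cancel on average near a limit point. This determines the frequencies when the active gradients are affinely independent. □

*Approach 4 (Piecewise translations).* With a constant step length and no projection, the subgradient method for a polyhedral function is a piecewise translation. It is also known as herding [3] or error diffusion. Adler et al. [1] and Güntürk and Thao [11] study such maps through a factor on a torus. Volk [26] proves that their attractors stabilize in finite time when there are $d+1$ pieces with rationally independent translations. These results do not treat vanishing step lengths, whose effect is a perturbation with an infinite sum. □

### 1.2. Motivation and outline

We study the deterministic projected subgradient scheme, without modifying it, for programs with a rational linear part and a strictly convex part. The assumptions on step lengths, weights and ties are stated in Section 2.

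Theorem 1 shows that, for almost every right-hand side, every run has a convergent ergodic sequence. Only finitely many limits are possible, whatever the starting point and the step lengths. For all nearby right-hand sides, including the rational ones, any remaining oscillation is small. Theorem 2 shows that convergence can fail from every starting point, under either of the two averaging rules of [14].

After rescaling, the dual iterates form a perturbed rotation of a torus, which drives a finite automaton. The torus factor is an idea from [1, 11, 26]. The main difficulty is that a finite extension of a minimal rotation can have irregular invariant sets and orbits without frequencies (Veech [25]). Beck et al. [5] exclude this for certain extensions of two-dimensional rotations having a product structure. We need a result in every dimension, for extensions that themselves depend on the rotation vector.

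We obtain it from a commutator estimate. Commuting a transport operator with the Hilbert transform in the velocity variable is an idea of Pestov and Uhlmann [19], and our localization is modelled on the IMS formula [8]. Related analysis on flat surfaces with cone points is due to Forni and Moll [10]; compare also the recent ergodicity theorem for triangular billiards [18]. The estimate needed here is proved in full.

Section 2 contains preliminaries, and Section 3 treats automata. The main results are in Section 4. Section 5 gives the applications, and Section 6 lists what remains open.

## 2. Preliminaries

Let $\mathcal I\subseteq\{1,\dots,m\}$, and consider the program

$$
\begin{aligned}
\min\ \ & c^Tx+f(y),\\
\text{s.t.}\ \ & (Ax+h(y))_i\le b_i,\quad i\in\mathcal I,\\
& (Ax+h(y))_i= b_i,\quad i\notin\mathcal I,\\
& x\in X,\quad y\in Y.
\end{aligned}\tag{1}
$$

**Assumption 1 (Data).** *The matrix $A$ and the vertices of the polytope $X$ are rational. The set $Y$ is nonempty, convex and compact. The functions $f$ and $h_i$ are continuous and convex on $Y$, $f$ is strictly convex, and $h_i$ is affine for $i\notin\mathcal I$.* □

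The vectors $b$ and $c$ are real. A singleton $Y$ gives a linear program.

### 2.1. The dual scheme

For $u\in U=\{u\in\mathbb R^m\mid u_i\ge0,\ i\in\mathcal I\}$, the dual function is

$$
\theta(u)=\min_{x\in X}\,(c+A^Tu)^Tx+\min_{y\in Y}\,\big(f(y)+u^Th(y)\big)-u^Tb .
$$

The first minimum is attained on a face $X(u)$. The second is attained at a unique point $y(u)$, which is continuous in $u$. From $u^0\in U$, the scheme computes

$$
x^t\in X(u^t),\qquad u^{t+1}=\operatorname{proj}_U\big(u^t+\alpha_t(Ax^t+h(y(u^t))-b)\big),\tag{2}
$$

and the ergodic sequence

$$
\bar x^t=\sum_{s<t}\mu_sx^s\Big/\sum_{s<t}\mu_s .\tag{3}
$$

A positive sequence is called *regular* if its sum diverges and the ratio of consecutive terms tends to one.

**Assumption 2 (Step lengths and weights).** *The sequences $\{\alpha_t\}$ and $\{\mu_t\}$ are regular, and $\alpha_t\to0$.* □

This includes $\alpha_t=a(t+t_0)^{-\gamma}$ with $0<\gamma\le1$, the weights $\mu_t=\alpha_t$ and $\mu_t=1$ of [14], and the power weights of [12].

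Some rule for ties is necessary, since the subproblem solver could otherwise switch at will between duplicate variables. Fix an ordering of the vertices of $X$. Let $A_t$ consist of the rows $i$ of $A$ with $i\notin\mathcal I$ or $u_i^t>0$.

**Assumption 3 (Ties).** *For all large $t$, $A_tx^t$ is an extreme point of $A_tX(u^t)$, and $x^t$ is the first vertex of $X(u^t)$ with this image.* □

The condition holds whenever the subproblem solution is unique. It also holds if ties are broken by minimizing $(A_tx,x)$ lexicographically.

We say that $\{x^t\}$ *$\varepsilon$-settles* at $\hat x$ if, for some $n$ and all large $t$,

$$
\Big\|\frac1n\sum_{s=t}^{t+n-1}x^s-\hat x\Big\|\le\varepsilon .
$$

The following observation goes back to Lorentz [15].

**Lemma 1 (All regular weights agree).** *If $\{x^t\}\subset X$ $\varepsilon$-settles at $\hat x$, then $\limsup\|\bar x^t-\hat x\|\le\varepsilon$ for all regular weights.*

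*Proof.* Regularity gives $\sum_{s<t}|\mu_{s+1}-\mu_s|=o(\sum_{s<t}\mu_s)$, and hence also $\mu_t=o(\sum_{s<t}\mu_s)$. For fixed $i$, replacing $x^s$ by $x^{s+i}$ in (3) therefore changes $\bar x^t$ by $o(1)$. Average over $i=0,\dots,n-1$. □

### 2.2. Generic right-hand sides

Let $\mathcal B$ be the interior of the set of $b$ for which (1) is feasible. On $\mathcal B$ the optimal value is a finite convex function, and the dual solutions are the negatives of its subgradients. Thus, on a Borel set $\mathcal B_0$ of full measure in $\mathcal B$, the dual solution $u^*$ is unique and depends continuously on $b$ [21, Theorems 25.5 and 29.1].

For $b\in\mathcal B_0$, put

$$
y^*=y(u^*),\quad q=b-h(y^*),\quad F=X(u^*),\quad J=\{i\in\mathcal I\mid u_i^*=0\}.
$$

Let $C_J$ be the cone generated by the unit vectors indexed by $J$. By the optimality conditions, the solution set of (1) is $X^*\times\{y^*\}$, where $X^*=\{x\in F\mid q-Ax\in C_J\}$.

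Let $V$ be the subspace parallel to the affine hull of $AF+C_J$, and let $d=\dim V$. For each of the finitely many pairs $(F,J)$, fix a rational matrix $D$ whose columns form a basis of $V$. We take this basis to consist of the unit vectors indexed by $J$ and of vectors orthogonal to them. We keep the notation $J$ and $C_J$ for the corresponding coordinates and cone in $\mathbb R^d$. Define

$$
\Lambda=\lambda(D^TD)^{-1}D^T,\quad v(x)=\Lambda Ax,\quad \beta=\Lambda q,\quad Q=v(F)+C_J,
$$

where the positive integer $\lambda$ makes $v$ integral at the vertices of $F$. Then $\beta\in Q$ and

$$
X^*=\{x\in F\mid \beta-v(x)\in C_J\}.\tag{4}
$$

**Lemma 2 (Genericity passes from $b$ to $\beta$).** *For each pair $(F,J)$, let $\mathcal N_{F,J}\subset Y\times\mathbb R^d$ be a Borel set whose section at every $y\in Y$ is null. Then $(y^*,\beta)\notin\mathcal N_{F,J}$ for almost every $b\in\mathcal B_0$.*

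*Proof.* Let $b,b'\in\mathcal B_0$ have the same pair $(F,J)$, and suppose that $b-b'\in V$. Denote their dual solutions by $u,u'$, and put $y=y(u)$ and $y'=y(u')$.

The definitions of $F$ and $J$ give $u-u'\perp V$. Moreover, $h(y)-h(y')=(b-b')-(q-q')\in V$. Hence the inequalities

$$
f(y)+u^Th(y)\le f(y')+u^Th(y'),\qquad f(y')+u'^Th(y')\le f(y)+u'^Th(y)
$$

add up to an equality. By uniqueness of the minimizer, $y=y'$.

For fixed $(F,J)$, the point $y^*$ is therefore constant on each translate of $V$, and there $b\mapsto\beta$ is the restriction of an affine bijection onto $\mathbb R^d$. The exceptional set is Borel and meets each translate in a null set. Apply Fubini's theorem. □

## 3. Automata driven by a rotation

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. We treat all rotation vectors together, through the measure preserving map

$$
\tau(\phi,\omega)=(\phi+\omega,\omega),\qquad p=(\phi,\omega)\in\mathbb T\times\mathbb R^d .
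$$

For $W\subset\mathbb T$ and $j\in\mathbb Z$, let $W_j=\{(\phi,\omega)\mid\phi+j\omega\in W\}$.

### 3.1. Invariant functions

**Proposition 1 (Invariant functions are locally constant).** *Let $W\subset\mathbb T$ be a closed set whose $r$-neighbourhood has measure $O(r)$. Let $B\subset\mathbb R^d$ be open and $g:\mathbb T\times B\to\{0,1\}^k$ be Borel. Suppose that, outside $\bigcup_{|j|\le N}W_j$,*

$$
g(\tau p)=\Theta(p)g(p),
$$

*with a locally constant permutation matrix $\Theta(p)$. Then, for almost every $\omega\in B$, the function $g(\cdot,\omega)$ agrees almost everywhere with a locally constant function on*

$$
\{\phi\mid\phi+j\omega\notin W,\ |j|\le3N+7\}.
$$

The proof constructs a quantity that decreases during one time step by an integral of squared derivatives. Invariance forces it to return almost to its initial value.

*Proof.* We may multiply $g$ by the indicator of $\omega\in B_0$, where $B_0\subset B$ is a closed ball, and extend it by zero. Integrals in $p$ and measures of sets are understood to be restricted to $\omega\in B_0$ in all upper estimates.

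Fix a coordinate vector $\xi$. Write $p+a\xi$ for $(\phi+a\xi,\omega)$, and $\partial$ for the derivative in this direction. For $0\le t\le1$, put

$$
p_{t,a}=(\phi-ta\xi,\ \omega+a\xi),\qquad\text{so that}\qquad \tau(p_{1,a})=(\tau p)_{0,a}.\tag{5}
$$

We use parameters $0<\varepsilon\ll\eta\ll1$. Constants $C$ depend on neither. The notation $o(1)$ refers to $\varepsilon\to0$ with $\eta$ fixed.

*Step 1: Two charts.* Put $g_\pm=g\circ\tau^{\pm(N+2)}$ and $N_1=2N+4$. Write $\sim$ when two functions differ by a constant permutation. On a small convex set $Z$, we have $g\circ\tau^{n+1}\sim g\circ\tau^n$ if $Z$ avoids $W_j$ for $|j-n|\le N$. Consequently:

- (a) $g_-\sim g_+$ on $Z$ if $Z$ avoids $W_j$ for $|j|<N_1$;
- (b) $g_-\circ\tau^{-1}\sim g_-$ on $Z$ if $Z$ avoids $W_j$ for $-N_1<j<0$;
- (c) $g_+\circ\tau^{-1}\sim g_+$ on $Z$ if $Z$ avoids $W_j$ for $0<j<N_1$.

Let $G_\pm(p)=\varepsilon^{-1}\int_0^\varepsilon g_\pm(p+a\xi)\,da$. Then $\|\partial G_\pm\|\le C/\varepsilon$, and $\partial G_\pm$ vanishes almost everywhere outside

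$$
\Delta_\pm=\{p\mid g_\pm(p+\varepsilon\xi)\ne g_\pm(p)\}.
$$

Continuity of translation in $L^2$ gives $|\Delta_\pm|=o(1)$.

Call $Z$ *simple* if it meets $W_j$ for at most one $j$ with $|j|\le N_1$. Put $G_Z=G_-$ if such a $j$ exists and is positive, and $G_Z=G_+$ otherwise. Let $Z(p,p')$ be the convex hull of $p,p',p+\varepsilon\xi,p'+\varepsilon\xi$. When this set is simple, define

$$
\Gamma(p,p')=G_Z(p)^TG_Z(p'),\qquad Z=Z(p,p').
$$

By (a), any larger simple set gives the same value.

*Step 2: Weights.* Define

$$
\rho(p)=\min_{\substack{i\ne j\\ |i|,|j|\le N_1+1}}\max\{\operatorname{dist}(p,W_i),\operatorname{dist}(p,W_j)\},
$$

and put $r_0=\min\{\eta,\rho/50\}$ and $r_1=r_0\circ\tau$. Since $\tau$ is 2-Lipschitz, each $r_i$ is $(1/25)$-Lipschitz, and the open ball of radius $25r_i(p)$ about $p$ is simple.

For $i\ne j$, the pair $(\phi+i\omega,\phi+j\omega)$ has a density on $\mathbb T^2$ that is bounded uniformly in $i$ and $j$. Hence

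$$
|\{r_i<r\}|\le Cr^2\quad(r\le\eta),\qquad \int_{\{r_i<\eta\}}\frac{dp}{r_i}\le C\eta.\tag{6}
$$

Choose a smooth $\psi\ge0$, supported in $[-1,1]$, with $\int\psi^2=1$. Choose a smooth $\psi_0:\mathbb R_+\to[0,1]$ that is zero on $[0,1]$ and one on $[2,\infty)$. Define $\chi_i(p)\in L^2(\mathbb R)$ and the weights $w_i$ by

$$
\chi_{i,s}(p)=\frac{\psi_0(r_i(p)/\varepsilon)}{\sqrt{r_i(p)}}\,\psi\Big(\frac{\xi^T\omega-s}{r_i(p)}\Big),\qquad
w_i(p,p')=\int\chi_{i,s}(p)\chi_{i,s}(p')\,ds .
$$

We have $\|\chi_i(p)\|\le1$, with equality if $r_i(p)\ge2\varepsilon$. For $p'=p_{t,a}$, differentiation gives

$$
\|\partial\chi_i(p)\|\le\frac C{r_i(p)},\qquad \|\chi_i(p)-\chi_i(p')\|\le\frac{C|a|}{r_i(p)}.\tag{7}
$$

If $w_i(p,p')\ne0$, then $r_i(p)>\varepsilon$ and $|a|\le r_i(p)+r_i(p')$, whence $|a|\le3r_i(p)$. The set $Z(p,p')$ then lies within $7r_i(p)$ of $p$. Thus $K_i=w_i\Gamma$, extended by zero, is well defined.

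Let $\partial_1,\partial_2$ denote $\partial$ in the two arguments, put $a_0=\varepsilon^2/\eta$, and define

$$
I_i(t)=\int_{|a|>a_0}\int\partial_1K_i(p,p_{t,a})\,dp\,\frac{da}{a},\qquad
E_i(t)=\int_{\mathbb R}\int\partial_1\partial_2K_i(p,p_{t,a})\,dp\,da .
$$

For fixed $\varepsilon$, the factors of $K_i$ are Lipschitz in the direction of $\partial$. This justifies the differentiations below.

*Step 3: Monotonicity.* We claim that, uniformly in $t$,

$$
E_i(t)\ge0,\qquad I_i'(t)=-E_i(t)+o(1).\tag{8}
$$

For fixed $t$, the lines $a\mapsto p_{t,a}$ partition the space. On each line, the support of $\chi_{i,s}$ lies within $6r_i(p)$ of any of its points $p$. One chart $G$ therefore serves on the whole support. Parametrizing each line by $\xi^T\omega$, we obtain

$$
E_i(t)=\int ds\int_{\text{lines}}\Big\|\int_{\text{line}}\partial(\chi_{i,s}G)\Big\|^2\ge0.\tag{9}
$$

Since $d/dt=-a\partial_2$, the quantity $-I_i'(t)$ is $E_i(t)$ with the range $|a|\le a_0$ omitted. By (7) and the Cauchy–Schwarz inequality, the omitted part is at most

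$$
Ca_0\int\Big(\|\partial G_+\|^2+\|\partial G_-\|^2+\frac1{\varepsilon r_i}\Big)dp=o(1).
$$

*Step 4: Changing the weights.* We claim that

$$
\Big|\int_0^1(I_0(t)-I_1(t))\,dt\Big|\le C\eta.\tag{10}
$$

The integral of $(\partial_1+\partial_2)K_i$ in $p$ vanishes. Therefore

$$
\int\partial_1K_i(p,p_{t,a})\,dp=\frac1a\frac d{dt}\int K_i(p,p_{t,a})\,dp .
$$

As $\Gamma$ is bounded, it suffices to bound $\int_{|a|>a_0}\int a^{-2}|w_0-w_1|\,dp\,da$ at $t=0$ and $t=1$. Put $r=\min\{r_0,r_1\}$. There are three cases.

- If $r(p)=r(p')=\eta$, then $w_0=w_1$.
- For each $a$, the pairs with $\min\{r(p),r(p')\}<2\varepsilon$ have measure at most $C\varepsilon^2$. They contribute at most $C\varepsilon^2/a_0=C\eta$.
- Otherwise $1-w_i=\frac12\|\chi_i(p)-\chi_i(p')\|^2$. By symmetry we may suppose that $r(p)<\eta$. Then (7) gives $|w_0-w_1|\le C\min\{1,a^2/r(p)^2\}$. The integral in $a$ is at most $C/r(p)$, and (6) applies.

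This proves (10).

*Step 5: Invariance.* We claim that

$$
I_1(1)=I_0(0)+o(1).\tag{11}
$$

By (5), $I_1(1)$ equals $I_0(0)$ with $\Gamma$ replaced by $\Gamma'(p,p')=\Gamma(\tau^{-1}p,\tau^{-1}p')$. The function $\Gamma'$ is formed from $g_-\circ\tau^{-1}$ if $Z(p,p')$ meets some $W_j$ with $0\le j<N_1$, and from $g_+\circ\tau^{-1}$ otherwise. By (a)–(c), $\Gamma'=\Gamma$ unless $Z(p,p')$ meets $W_0$.

The points $p$ and $p_{0,a}$ have the same component $\phi$. The two integrands thus agree outside

$$
\Sigma=\{p\mid\operatorname{dist}(\phi,W)\le2\varepsilon\},\qquad|\Sigma|\le C\varepsilon .
$$

If $p\in\Sigma$ and $r_0(p)\ge\varepsilon$, the simple ball about $p$ meets $W_0$. We may then compute $\Gamma$ with $G_+$, and $\Gamma'$ with $G_-$. It remains to show, for $G=G_\pm$, that

$$
\int_\Sigma\int_{|a|>a_0}\big((\partial_1w_0)\,G(p)+w_0\,\partial G(p)\big)^TG(p_{0,a})\,\frac{da}a\,dp=o(1).\tag{12}
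$$

The first term is at most $C\log(1/\varepsilon)\int_\Sigma r_0^{-1}$. This is $o(1)$ by Hölder's inequality, since (6) gives $r_0^{-1}\in L^{3/2}$.

In the second term, replace $w_0(p,p_{0,a})$ by $w_0(p,p)\mathbf 1_{|a|<r_0(p)}$. By (7), this changes $\int w_0G(p_{0,a})\,da/a$ by at most $C$. That integral is therefore bounded in norm by $C+2H^*G(p)$, where

$$
H^*G(p)=\sup_{r>0}\Big\|\int_{|a|>r}G(p_{0,a})\,\frac{da}a\Big\| .
$$

The maximal Hilbert transform is bounded on $L^2(\mathbb R)$ [24, Chapter II]. Since $\Sigma$ is defined by a condition on $\phi$ alone, $\int_\Sigma(C+2H^*G)^2\le C\varepsilon$. The second term in (12) is thus at most $C(|\Sigma\cap\Delta_\pm|/\varepsilon)^{1/2}$.

We finish by showing that $|\Sigma\cap\Delta_\pm|=o(\varepsilon)$. Fix $\delta>0$ and put $n=\lfloor\delta/\varepsilon\rfloor$. Remove from $\Sigma\cap\Delta_+$ the points with $\tau^jp\in\Sigma$ for some $1\le j\le n+N_1$. They have measure at most $C\varepsilon^2(n+N_1)$. The images of the remaining set under $\tau,\dots,\tau^n$ are disjoint. By (c), applied to the successive images of the segment $[p,p+\varepsilon\xi]$, they lie in $\Delta_+$. Hence

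$$
|\Sigma\cap\Delta_+|\le C\varepsilon^2(n+N_1)+|\Delta_+|/n\le\varepsilon\,(C\delta+o(1)).
$$

Here $\delta$ is arbitrary. For $\Delta_-$, use $\tau^{-1}$ and (b). This proves (11).

*Step 6: Conclusion.* Integrate $[I_0(0)-I_0(t)]+[I_1(t)-I_1(1)]$ over $[0,1]$. By (8), (10) and (11),

$$
\int_0^1(1-t)E_0(t)\,dt\le C\eta+o(1).
$$

For small $\varepsilon$, some $t\le1/2$ therefore satisfies $E_0(t)\le C\eta$.

Let $O$ be a bounded open set whose closure avoids $W_j$ for $|j|\le N_1+1$. For small $\eta$, we have $r_0=\eta$ in a fixed neighbourhood of $O$, and the chart $G_+$ can be used there. In (9), label each pair (line, $s$) by the point of the line with $\xi^T\omega=s$. Keeping only labels in $O$ gives

$$
\eta\int_O\Big\|\partial\int\psi(a)G_+(p_{t,\eta a})\,da\Big\|^2dp\le E_0(t)\le C\eta .
$$

As $\varepsilon$ and $\eta$ tend to zero, the inner average tends to $(\int\psi)g_+$ in $L^2$. Thus the distributional derivative $\partial g_+$ belongs to $L^2(O)$.

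This holds for every coordinate vector $\xi$. For almost every $\omega$, the function $g_+(\cdot,\omega)$ is consequently locally in $H^1$ away from these sets $W_j$. An $H^1$ function with values in $\{0,1\}$ is locally constant. The assertion follows from $g=g_+\circ\tau^{-(N+2)}$. □

### 3.2. Frequencies along perturbed runs

Identify $\mathbb T$ with $[0,1)^d$. An *automaton* consists of a finite state set $S$, finitely many affine functions $\ell_i$, and a map $\Phi_\sigma:S\to S$ for each vector $\sigma$ of signs. Constant functions are allowed. The list must contain $\phi_i-j/8$ for every coordinate $i$ and $j=0,\dots,7$.

The *letter* of $\phi$ is $\sigma(\phi)=(\operatorname{sign}\ell_i(\phi))_i$. Let $W$ be the set where some nonconstant $\ell_i$ vanishes. It satisfies the hypothesis of Proposition 1. A *$\delta$-run* for $\omega$ is an infinite sequence with

$$
\phi_t\notin W,\qquad\operatorname{dist}(\phi_{t+1},\phi_t+\omega)\le\delta,\qquad s_{t+1}=\Phi_{\sigma(\phi_t)}(s_t).
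$$

A word is *admissible* for $\omega$ if it is the sequence of letters along a segment of an exact orbit $\phi+j\omega$ avoiding $W$. The corresponding points $\phi$ form its *cylinder*. Cylinders are open and convex, because each letter confines a point to a convex subset of a cube of side $1/8$.

Let $\mathbb K$ be the countable field generated by the coefficients of the $\ell_i$. Call $\omega$ *nonresonant* if $1,\omega_1,\dots,\omega_d$ are linearly independent over $\mathbb K$.

**Lemma 3 (Small errors create no new words).** *If $\omega$ is nonresonant, then for every $n$ there is a $\delta>0$ such that any $n$ consecutive letters of a $\delta$-run form an admissible word.*

*Proof.* Otherwise, compactness gives a point $\phi\in\mathbb R^d$ and a sequence of inadmissible segments $\phi+t\omega+e_t$, $0\le t<n$, along which all $e_t\to0$.

Let $V_t$ be spanned by the gradients of those $\ell_i$ that vanish at a representative of $\phi+t\omega$ in $[0,1]^d$. For small $e$, the letter of $\phi+t\omega+e$ depends only on the projection of $e$ onto $V_t$.

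The sum of the spaces $V_t$ is direct. If it were not, there would be a nontrivial relation $\sum_ta_t=0$ with $a_t\in V_t\cap\mathbb K^d$. Choose one with the fewest nonzero terms. Each $a_t^T(\phi+t\omega)$ belongs to $\mathbb K$. Summing and using nonresonance gives $\sum_tta_t=0$. If $a_{t'}\ne0$, then $\sum_t(t-t')a_t=0$ is a shorter nontrivial relation, a contradiction.

We can therefore choose a single $e$, tending to zero along the sequence, with the same projection as $e_t$ onto every $V_t$. The exact orbit of $\phi+e$ then produces the supposedly inadmissible word. □

**Proposition 2 (Frequencies are stable).** *For every automaton, almost every $\omega$ is good, in the sense defined in the proof. For fixed $S$ and $\{\Phi_\sigma\}$, goodness is a Borel condition on $\omega$ and the coefficients of the $\ell_i$ jointly.*

*For each good $\omega$ there is a finite set $\mathcal G\subset\mathbb R^S$ with the following property. For every $\varepsilon>0$ there are $\delta>0$ and $n$ such that, for each $\delta$-run, the state frequencies in all its windows of length $n$ lie within $\varepsilon$ of a single vector in $\mathcal G$.*

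*Proof.* If $d=0$, every run enters a cycle within $|S|$ steps, and we call the only $\omega$ good. Let $d\ge1$.

Let $\gamma(p,s)\in\mathbb R^S$ be the vector of upper limiting frequencies along the exact run from $(p,s)$. It satisfies

$$
\gamma(\tau p,\Phi_{\sigma(\phi)}s)=\gamma(p,s).\tag{13}
$$

Call $\omega$ *good* if it is nonresonant and the following holds for some $L$. For every admissible word $\sigma_{-L},\dots,\sigma_L$ and every $s\in\Phi_{\sigma_{-1}}\cdots\Phi_{\sigma_{-L}}(S)$, the function $\gamma((\cdot,\omega),s)$ is almost everywhere constant on the cylinder.

Nonresonance is expressed by countably many polynomial conditions. Constancy means that the integral of $\|\gamma((\phi,\omega),s)-\gamma((\phi',\omega),s)\|$ over pairs in the cylinder vanishes. Both conditions are jointly Borel, as asserted.

*Almost every vector is good.* Let $\omega_0$ be nonresonant. The *rank* of a word is the size of the image of its composed map. Let $k$ be the least rank of a word admissible for $\omega_0$. The rotation is minimal, so every orbit enters the cylinder of such a word within a bounded time. Hence all admissible words of length at least some $N$ have rank $k$. By Lemma 3, the same is true for the lengths $N$ and $N+1$ for every $\omega$ in a ball $B$ about $\omega_0$.

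For $p\in\mathbb T\times B$ outside $\bigcup_{|j|\le N}W_j$, put

$$
S(p)=\Phi_{\sigma(\phi-\omega)}\cdots\Phi_{\sigma(\phi-N\omega)}(S).
$$

This set has $k$ elements, and $\Phi_{\sigma(\phi)}$ maps it bijectively onto $S(\tau p)$. If both sets are listed in a fixed order of $S$, the bijection is a locally constant permutation.

For $s'\in S$ and rational $a$, let $g(p)$ list the indicators of $\gamma_{s'}(p,s)>a$ for $s\in S(p)$. Put $g=0$ on the invariant null set $\bigcup_jW_j$. By (13), Proposition 1 applies to each of these countably many functions. Almost every $\omega\in B$ is therefore good, with $L=3N+7$. Countably many such balls cover the nonresonant vectors.

*Each run has one label.* Fix a good $\omega$, and let $\mathcal G$ be the finite set of constants in the definition. Take $\delta$ from Lemma 3 for the length $2L+2$. At each time $t\ge L$ of a $\delta$-run, the surrounding word and the state $s_t$ determine an element $\gamma_t\in\mathcal G$. The letters at times $t-L,\dots,t+L+1$ have a nonempty open cylinder. Applying (13) at a typical point of it gives $\gamma_{t+1}=\gamma_t$. We call the common value the *label* of the run.

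*The label gives the frequencies.* Suppose that the final assertion fails for some $\varepsilon$. Then there are $(1/n)$-runs, with $n\to\infty$ and a common label $\gamma$, having windows of length $n$ whose frequencies differ from $\gamma$ by more than $\varepsilon$. Pass to a weak limit $\nu$ of the empirical measures of $(\phi_t,s_t)$ on these windows.

The marginal of $\nu$ on $\mathbb T$ is invariant under the rotation, and so is Lebesgue measure. The map $(\phi,s)\mapsto(\phi+\omega,\Phi_{\sigma(\phi)}s)$ is thus continuous $\nu$-almost everywhere, and it preserves $\nu$.

Consider the pairs $(\phi,s)$ for which $\phi$ lies in a cylinder over $[-L,L]$, and either $s$ is outside the corresponding image or its constant differs from $\gamma$. They form an open set. For large $n$, the $n$th run avoids any given compact subset of it at all times $t\ge L$, since there its letters agree with those of the exact orbit. This open set is therefore $\nu$-null.

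It follows that $\gamma((\phi,\omega),s)=\gamma$ holds $\nu$-almost everywhere. By Birkhoff's theorem, the marginal of $\nu$ on $S$ is $\gamma$, a contradiction. □

## 4. Ergodic convergence to a point

### 4.1. The reduced scheme

Fix $F$, $J$ and $v$ as in Section 2.2. Let $M$ be a symmetric positive definite $d\times d$ matrix whose rows indexed by $J$ are those of the identity. Let $F(w)$ be the face of $F$ minimizing $w^TMv(x)$, and let $\Pi$ replace negative coordinates in $J$ by zero. The *reduced scheme* is

$$
x^t\in F(w^t),\qquad w^{t+1}=\Pi\big(w^t+\alpha_t(v(x^t)-\beta+e^t)\big),\tag{14}
$$

with step lengths as in Assumption 2 and errors $e^t$.

A coordinate $j\in J$ is *reset* at time $t$ if $w_j^t=0$. Its *age* is the time since its last reset. Let $P_t\subseteq\{1,\dots,d\}$ contain all coordinates that are not reset at time $t$. Ties are treated as in Assumption 3, with $v_{P_t}(x)$ in place of $A_tx$.

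**Proposition 3 (The reduced scheme settles).** *There are null sets $\mathcal N_M\subset\mathbb R^d$, with $\{(M,\beta)\mid\beta\in\mathcal N_M\}$ Borel, such that the following holds for each $\beta\in Q\setminus\mathcal N_M$. There is a finite set*

$$
\Xi\subseteq\{x\in F\mid\beta-v(x)\in C_J\}
$$

*such that, for every $\varepsilon>0$ and some $\delta>0$, each run of (14) with $\limsup\|e^t\|<\delta$ $\varepsilon$-settles at a point of $\Xi$.*

*Proof.* Include in $\mathcal N_M$ the boundary of $Q$. Include also every $\beta$ for which $1,\beta_1,\dots,\beta_d$ are dependent over the field $\mathbb K_M$ generated by the entries of $M$. A further null set is added in Step 2.

*Step 1: Rescaling.* Since $\beta\in\operatorname{int}Q$, there is a $\kappa>0$ such that, whenever $z_J\ge0$,

$$
\min_{x\in F}z^TM(v(x)-\beta)=\min_{a\in Q}z^TM(a-\beta)\le-\kappa\|z\|_M .
$$

The map $\Pi$ does not increase this norm. For small $\delta$ and large $t$, expansion of the square therefore gives

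$$
\|w^{t+1}\|_M\le\max\{\|w^t\|_M-\kappa\alpha_t/4,\ K_0\alpha_t\},
$$

where $K_0$ is independent of the run. As $\sum\alpha_t=\infty$, the second alternative occurs at arbitrarily late times. Since $\alpha_t/\alpha_{t+1}\to1$, induction then shows that $z^t=w^t/\alpha_t$ eventually satisfies $\|z^t\|_M\le K_0+1$.

After discarding finitely many iterations, we have

$$
z^{t+1}=\Pi(z^t+v(x^t)-\beta+\tilde e^t),\qquad\|\tilde e^t\|<\delta.\tag{15}
$$

An integer $K$, independent of the run, bounds both $z^t$ and the argument of $\Pi$.

*Step 2: The automata.* Let $R\subseteq J$, let $T=\{1,\dots,d\}\setminus R$, and let $\bar n\ge1$. Put $\hat\beta=\lfloor8\beta_T\rfloor/8$. We define an automaton on the torus with coordinates $T$. It has an absorbing state $\dagger$. Every other state consists of:

- a vector $\hat z\in\frac18\mathbb Z^T$ with $\|\hat z\|_\infty\le K+1$;
- integers $(n_j,k_j)$ for $j\in R$, with $0\le n_j<\bar n$ and $|k_j|\le n_j\max_F|v_j|$;
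- a recorded vertex of $F$.

On reading $\phi$, the automaton forms a vector $\zeta\in\mathbb R^d$. Its part $\zeta_T$ is the representative of $\phi$ in $\hat z+[-\frac12,\frac12)^T$, and $\zeta_j=k_j-n_j\beta_j$ for $j\in R$. It selects and records the first vertex $x$ of $F(\zeta)$, and updates

$$
\hat z\leftarrow\tfrac18\lfloor8\zeta_T\rfloor+v_T(x)-\hat\beta,\qquad
(n_j,k_j)\leftarrow\begin{cases}(n_j+1,\ k_j+v_j(x)),&\zeta_j+v_j(x)>\beta_j,\\(0,0),&\text{otherwise.}\end{cases}
$$

It moves to $\dagger$ instead if the new data are out of range, or if $\zeta_j\le0$ for some $j\in J\cap T$.

For fixed $(R,\bar n,K,\hat\beta)$, the transitions are determined by the signs of finitely many affine functions of $\phi$. Their coefficients depend only on $(M,\beta_R)$. Add to $\mathcal N_M$ all $\beta$ for which $-\beta_T$ fails to be good for one of these countably many automata. Proposition 2 and Fubini's theorem give the stated properties of $\mathcal N_M$.

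*Step 3: Moving errors to the torus.* Let $\mathcal F$ consist of the coordinate forms and the forms $z\mapsto z^TM(v(x)-v(x'))$, where $x,x'$ are vertices of $F$. Fix an automaton and $\delta'>0$. Suppose that $\|z\|_\infty\le K+1$, that $z_R$ is sufficiently close to the vector $\zeta_R$ of some state, and that $z_j=0$ whenever $n_j=0$. We claim that there is a $\zeta_T$ within $\delta'$ of $z_T$ such that all forms in $\mathcal F$ have the same signs at $(\zeta_T,\zeta_R)$ as at $z$.

By compactness, it suffices to treat a fixed state and a sequence $z\to\bar z$ with $\bar z_R=\zeta_R$. Let $\mathcal E$ be the span of the forms in $\mathcal F$ that vanish at $\bar z$. The subspace $\{e\in\mathcal E\mid e_T=0\}$ has a basis with entries in $\mathbb K_M$. Each basis element satisfies

$$
\sum_{j\in R}e_j(k_j-n_j\beta_j)=0 .
$$

By the choice of $\beta$, $e_jn_j=0$ for all $j\in R$, and so $e(z-\bar z)=0$. The equations

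$$
e_T^Ta=e(z-\bar z),\qquad e\in\mathcal E,
$$

are therefore consistent, and have solutions $a\to0$. The choice $\zeta_T=\bar z_T+a$ preserves the values of the forms in $\mathcal E$, and eventually the signs of the others. This proves the claim.

*Step 4: One automaton follows the scheme forever.* Apply Proposition 2 with tolerance $1/3$, and call the resulting window length $N(R,\bar n)$. A sufficiently accurate run whose first window avoids $\dagger$ never reaches $\dagger$. Otherwise that state would have frequency zero in one window and one in another.

Put $L_{-1}=1$ and

$$
L_r=L_{r-1}+1+\max_{|R|=r}N(R,L_{r-1}),\qquad r=0,\dots,|J|.
$$

We use only the finitely many automata with $\bar n=L_{|R|-1}$. They depend neither on $\varepsilon$ nor on the run.

Given a run of (15), choose a smallest $R\subseteq J$ such that, during some window of length $L_{|R|}$, no coordinate outside $R$ is reset. The set $J$ has this property. By minimality, each $j\in R$ is reset in every subwindow of length $\bar n=L_{|R|-1}$. Thus, for $N(R,\bar n)+1$ consecutive times starting at some $t_0$, all ages in $R$ are less than $\bar n$, and no coordinate in $T$ is reset.

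Start the automaton at $t_0$ with $\hat z=\lfloor8z_T^{t_0}\rfloor/8$. Let $n_j$ be the age of $j$, and $k_j$ the sum of the $v_j(x^s)$ since its last reset. We maintain this meaning of $(n_j,k_j)$, together with $\|z_T^t-\hat z\|_\infty\le1/4$. In particular, $|z_j^t-\zeta_j|\le\bar n\delta$ for $j\in R$.

Suppose that these properties hold at time $t$, and that $T\subseteq P_t$. By the tie rule, $v_{P_t}(x^t)$ is exposed by an open cone of directions. An arbitrarily small change of the coordinates $P_t$ of $z^t$ therefore gives a point $z$ with two properties:

- $x^t$ is the first vertex of $F(z)$;
- a form in $\mathcal F$ vanishes at $z$ only if its coefficients in $P_t$ are zero.

Apply Step 3 to $z$, and move $\zeta_T$ slightly so that its image $\phi_t$ on the torus avoids $W$. By the second property, this last move changes no sign in $\mathcal F$. On reading $\phi_t$, the automaton selects $x^t$.

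The finitely many numbers $k_j+v_j(x)-(n_j+1)\beta_j$ are nonzero. For small $\delta$, the automaton hence reproduces the resets in $R$ exactly. For small $\delta$ and $\delta'$, its new $\hat z$ is within $1/4$, in the maximum norm, of the $T$-part of the argument of $\Pi$ in (15).

The induction continues unless an age reaches $\bar n$ or a coordinate $j\in J\cap T$ is reset. In the first case, the automaton enters $\dagger$. In the second, we choose its next input close to the unprojected point and with $\zeta_j<0$, so that it again enters $\dagger$. In either case we can extend the inputs to an infinite run for $-\beta_T$. Its errors are as small as we wish when $\delta$ and $\delta'$ are small. Since its first window avoids $\dagger$, neither case occurs.

The automaton thus records $x^t$ for all $t\ge t_0$. By Proposition 2, for small $\delta$ the sequence $\{x^t\}$ $\varepsilon$-settles at the mean of the recorded vertex under some $\gamma\in\mathcal G$. Our finitely many automata give a finite set of such means.

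*Step 5: Feasibility.* Summing (15) over long windows shows that, if $\{x^t\}$ $\varepsilon$-settles at $\hat x$, then

$$
\operatorname{dist}(\hat x,F)+\operatorname{dist}(\beta-v(\hat x),C_J)\le C(\varepsilon+\delta).
$$

For small $\varepsilon$ and $\delta$, this excludes every member of our finite set for which the left-hand side is positive. The remaining members form $\Xi$. □

### 4.2. Convergence for almost every right-hand side

**Theorem 1 (The ergodic sequence converges to a point).** *Let Assumption 1 hold. For almost every $b\in\mathcal B$ there is a finite set $\Xi\subseteq X^*$ such that the following statements hold for all runs of (2) satisfying Assumptions 2 and 3, from any starting point.*

*(i) For each run there is an $x^\infty\in\Xi$ such that $(\bar x^t,y(u^t))\to(x^\infty,y^*)$. The limit is the same for all regular weights.*

*(ii) For every $\varepsilon>0$ there is a neighbourhood of $b$ such that each run with a right-hand side $b'$ in this neighbourhood satisfies $\limsup\|\bar x^t-\hat x\|\le\varepsilon$ for some $\hat x\in\Xi$.*

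*Proof.* Put $M=D^TD$. By Lemma 2, almost every $b\in\mathcal B$ belongs to $\mathcal B_0$ and has $\beta\notin\mathcal N_M$. Fix such a $b$, and take $\Xi$ from Proposition 3. By (4), $\Xi\subseteq X^*$.

Let $r>0$. Concavity and the uniqueness of $u^*$ give a $\kappa>0$ such that

$$
\theta(u^*)-\theta(u)\ge2\kappa\|u-u^*\|\qquad\text{for }u\in U,\ \|u-u^*\|\ge r .
$$

Consider a run for $b'$, where $\|b'-b\|\le\kappa$. Its subgradients are bounded. For large $t$, the subgradient inequality therefore gives

$$
\|u^{t+1}-u^*\|^2\le\|u^t-u^*\|^2-\kappa r\alpha_t\qquad\text{whenever }\|u^t-u^*\|\ge r .
$$

Since $\alpha_t\to0$ and $\sum\alpha_t=\infty$, it follows that $\limsup\|u^t-u^*\|\le r$.

For small $r$ and large $t$, we have $X(u^t)\subseteq F$, and the projection in (2) acts only on $J$. Put $w^t=\Lambda(u^t-u^*)$. Then $w_j^t=\lambda u_j^t$ for $j\in J$, and

$$
(c+A^Tu^t)^T(x-x')=\lambda^{-2}(w^t)^TM(v(x)-v(x')),\qquad x,x'\in F .
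$$

Thus $X(u^t)=F(w^t)$, and (14) holds with

$$
e^t=\Lambda\big(h(y(u^t))-h(y^*)+b-b'\big).
$$

On $F$, the vectors $A_tx$ and $v_{P_t}(x)$ determine each other affinely, so the two tie rules agree.

Taking $r$ and then $\|b'-b\|$ small makes $\limsup\|e^t\|$ as small as we wish. Proposition 3 and Lemma 1 give (ii).

If $b'=b$, then $u^t\to u^*$, and $\{x^t\}$ $\varepsilon$-settles at a point of $\Xi$ for every $\varepsilon>0$. As $\Xi$ is finite, one point serves for all $\varepsilon$. Lemma 1 gives (i). □

### 4.3. Divergence at an exceptional right-hand side

Let $X$ be the unit simplex with coordinates $x_{00},x_{01},x_{10},x_{11}$. Put $v_1(x)=x_{10}+x_{11}$ and $v_2(x)=x_{01}+x_{11}$, and consider

$$
\min\ -v_1(x)-v_2(x),\qquad\text{s.t. }\ v_1(x)\le\tfrac14,\quad v_2(x)\le\tfrac1{12},\quad x\in X.\tag{16}
$$

Slater's condition holds and $u^*=(1,1)$. The solution set is a segment, parametrized by $0\le x_{11}\le1/12$.

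**Theorem 2 (Divergence from every starting point).** *Apply (2) to (16), with $\alpha_t=a(t+t_0)^{-\gamma}$ and $\mu_t=(t+t_0)^\kappa$, where $a,t_0>0$, $0<\gamma\le1$ and $\kappa>-1$. For every $u^0\ge0$ and every choice of vertices $x^t\in X(u^t)$, the sequence $\{\bar x^t\}$ has no limit.*

*Proof.* Consider the constraint $i$ with right-hand side $1/n$, where $n\in\{4,12\}$. Say that it *fires* at time $t$ if $v_i(x^t)=1$. Put $z_t=n(1-u_i^t)/\alpha_t$. The constraint fires if $z_t>0$, and does not fire if $z_t<0$. Away from the projection,

$$
z_{t+1}=(1+\epsilon_t)\big(z_t+1-nv_i(x^t)\big),\qquad\epsilon_t=\gamma/t+O(t^{-2}).
$$

Since $\sum\alpha_t=\infty$, there are arbitrarily late firings preceded by a non-firing. At such a time, $0\le z_t\le1+\epsilon_{t-1}$.

Iterating from this time gives $z_{t+j}=z_t-n+j+O(1/t)$ up to the next firing. More precisely,

$$
z_{t+n-1}\le\frac\gamma t\Big(1-\frac{(n-1)(n-2)}2\Big)+O(t^{-2})<0,
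$$

$$
z_{t+n}=z_t-\frac{\gamma n}t\Big(\frac{n-1}2-z_t\Big)+O(t^{-2}).
$$

The next firing therefore occurs at $t+n$ or at $t+n+1$. Call the second case a *slip*. At a slip, the firing value of $z$ changes from $O(1/t)$ to $1+O(1/t)$.

Between slips, $(n-1)/2-z$ is multiplied by $1+\gamma n/t+O(t^{-2})$ every $n$ steps. It grows from $(n-3)/2+o(1)$ to $(n-1)/2+o(1)$. Hence there are infinitely many slips, and the ratio of consecutive slip times tends to

$$
\Big(\frac{n-1}{n-3}\Big)^{1/\gamma}.
$$

The two ratios are $3^{1/\gamma}$ and $(11/9)^{1/\gamma}$.

Since $(11/9)^5<3$, each late interval between slips of the first constraint contains four consecutive complete intervals between slips of the second. On these four intervals, the firing times of the second constraint take the four different residues modulo 4. The firing times of the first keep one residue. The mean of $x_{11}^t$ is therefore $1/12+o(1)$ on one interval and zero on the other three.

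Because $\kappa>-1$, the weight of each such interval is asymptotically a fixed positive fraction of all the weight accumulated up to its end. A limit of $\bar x_{11}^t$ would have to equal both $1/12$ and $0$. □

The choices $(\gamma,\kappa)=(1,0)$ and $(3/4,-3/4)$ are instances of the two averaging schemes of [14].

*Remark 1 (The generic limit in the example).* Replace the right-hand side of (16) by $b\in(0,1)^2$, with $1,b_1,b_2$ rationally independent. The vectors $((1-u_i^t)/\alpha_t)_i$ approach the unit square $\prod_i[b_i-1,b_i]$. Modulo one, they follow the rotation by $b$ with vanishing errors, and so are equidistributed. Both constraints fire on a part of the square of area $b_1b_2$. Thus $\bar x_{11}^t\to b_1b_2$, which is the solution of maximum entropy. □

*Remark 2 (Several limits can occur).* Replace the objective of (16) by zero, take any $b\in(2/3,1)^2$, and let $\alpha_t=1/(t+1)$. Order the vertices as $11,10,01,00$. From $u^0=(0,0)$, the subproblem solutions alternate between $11$ and $00$. From $u^0=(0,1/2)$, they alternate between $10$ and $01$. The set $\Xi$ in Theorem 1 therefore cannot always be a singleton. □

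## 5. Application to the Frank–Wolfe method and traffic assignment

### 5.1. Open-loop Frank–Wolfe iterates

Let $f$ be twice continuously differentiable, with positive definite Hessian, on an open convex set $\Omega$. For $AX-b\subset\Omega$, consider the minimization of $c^Tx+f(Ax-b)$ over $X$. From $\bar x^0\in X$, the Frank–Wolfe method computes

$$
u^t=\nabla f(A\bar x^t-b),\qquad x^t\in X(u^t),\qquad\bar x^{t+1}=\bar x^t+\alpha_t(x^t-\bar x^t).\tag{17}
$$

**Theorem 3 (The Frank–Wolfe iterates converge).** *Let $f$ be as above, and let $A$ and the vertices of $X$ be rational. For almost every $b$ with $AX-b\subset\Omega$, there is a finite set of minimizers with the following property. Every run of (17) with regular step lengths $\alpha_t\in(0,1]$ tending to zero, and satisfying Assumption 3 with $A_t=A$, converges to a point of this set.*

*Proof.* Locally in $b$, the problem has the form (1), with $\mathcal I=\emptyset$ and $h(y)=-y$. Here $Y\subset\Omega$ is a compact convex set containing $AX-b$ in its interior. Put $M=D^T\nabla^2f(y^*)D$. For given $F$, this matrix is a continuous function of $y^*$. Lemma 2 therefore gives $\beta\notin\mathcal N_M$ for almost every $b$.

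The objective gaps satisfy the usual inequality $\Delta_{t+1}\le(1-\alpha_t)\Delta_t+C\alpha_t^2$, and so tend to zero. By strict convexity, $A\bar x^t\to q$ and $u^t\to u^*$. Eventually $X(u^t)\subseteq F$, and

$$
u^{t+1}-u^t=\alpha_t\big(\nabla^2f(y^*)(Ax^t-q)+o(1)\big).
$$

Since $Ax^t-q=\lambda^{-1}D(v(x^t)-\beta)$, the vectors $w^t=\lambda M^{-1}D^T(u^t-u^*)$ satisfy (14), with $J=\emptyset$ and $e^t\to0$. By Proposition 3, $\{x^t\}$ $\varepsilon$-settles at one point of $\Xi$ for every $\varepsilon>0$.

Choose $t_0$ such that $\alpha_t<1$ for $t\ge t_0$. Up to a vanishing term, $\bar x^t$ is the average of $x^{t_0},\dots,x^{t-1}$ with weights

$$
\mu_s=\alpha_s\prod_{j=t_0}^s(1-\alpha_j)^{-1}.
$$

These weights are regular, so Lemma 1 applies. □

### 5.2. Route flows

Consider the traffic model of [14, Section 4]. The travel times $c_a$ are continuous, strictly increasing and unbounded, with $c_a(0)>0$, and the arcs may carry step tolls $\pi_a$. Let $X$ be the polytope of route flows meeting the demands, and let $A$ be the arc–route incidence matrix.

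We add a fixed background flow $o_a>0$ on each arc. Travel times and tolls are evaluated at the total flow $Ax+o$. The dual scheme of [14] becomes

$$
u_a^{t+1}=\max\big\{u_a^t+\alpha_t\big((Ax^t)_a+o_a-y_a(u_a^t)\big),\ c_a(0)\big\}.\tag{18}
$$

Here $x^t$ is an all-or-nothing assignment at the arc costs $u^t$, and $y_a(u_a)$ minimizes $\int_0^y(c_a+\pi_a-u_a)$ over $y\ge0$.

**Corollary 1 (Route flows converge).** *Let the demands be rational and Assumption 2 hold. Resolve ties between shortest routes by one lexicographic order on their arc incidence vectors. For almost every $o>0$, the following statements hold from every starting point.*

*(i) The ergodic route flows generated by (18) converge to an equilibrium route flow.*

*(ii) Suppose that there are no tolls, and that each $c_a$ has a continuous positive derivative on $(0,\infty)$. Then the route flows of the method of successive averages [20], with $\alpha_t\le1$, converge to an equilibrium route flow.*

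*Proof.* The iterates of (18) are bounded. Indeed, upward steps are bounded, and $u_a^t$ decreases whenever $y_a(u_a^t)$ exceeds the total demand plus $o_a$. We may thus restrict $y$ to one of countably many boxes $Y$ without changing the run or the equilibria.

In the variables $u-c(0)$, the iteration is then (2) for the constraints $Ax-y\le-o$ and the objective

$$
c(0)^TAx+\sum_a\int_0^{y_a}\big(c_a+\pi_a-c_a(0)\big).
$$

Since $y^*\ge o>0$, all the optimal shifted multipliers are positive. The convergence of the multipliers, shown in the proof of Theorem 1, does not use the tie rule, so eventually $A_t=A$. The lexicographic rule makes $Ax^t$ an extreme point with a unique preimage among the subproblem solutions. Theorem 1 gives (i).

Statement (ii) is Theorem 3 with a zero linear term, $f(y)=\sum_a\int_0^{y_a}c_a$, and $b=-o$. □

## 6. Conclusions and further research

For programs with a rational linear part and a strictly convex part, the dual subgradient scheme does more than approach the solution set. With regular vanishing step lengths and consistent ties, it selects a single solution for almost every right-hand side. The selection comes from a finite list and does not depend on the regular averaging weights. At exceptional right-hand sides, the decrease of the step lengths can itself keep the averages moving forever.

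Three questions remain open.

- The exceptional set in Theorem 1 is not explicit, and the proof gives no rate of convergence to the selected point. A Diophantine condition on the right-hand side might provide both.
- Rationality is used to obtain the torus. Removing it appears to be related to the question whether almost every piecewise translation is of finite type [26, Problem 2.14].
- Remark 1 identifies the limit in the simplest network with nonunique route flows. For general networks, it would be useful to bound the distance between the selected route flows and those of maximum entropy.
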